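# Sharp Cost Bounds for Variational Inequalities That Are Pseudomonotone Only on the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extragradient algorithm needs pseudomonotonicity only on the feasible set. Dinh and Linh replace its projections by a nonexpansive mapping $T$ whose fixed points form the feasible set, and they assume pseudomonotonicity on the whole space. We determine the cost of returning to the weaker assumption. Fix $m\ge4$, let $\mathrm{Fix}(T)$ lie in a given ball of $\mathbb R^m$, and let $A$ be Lipschitz continuous on $\mathbb R^m$ and pseudomonotone on $\mathrm{Fix}(T)$. To make the fixed point residual and the gap at most $\varepsilon$, a deterministic method needs, in the worst case, $\Omega(\varepsilon^{-(m-2)})$ values of $A$ and $\Omega(\varepsilon^{-(m-3)/2})$ values of $T$. One algorithm attains both bounds, the second up to a factor $\ln(1/\varepsilon)$. The first lower bound also holds for randomized methods, even if $A$ is strongly monotone on a neighborhood of $\mathrm{Fix}(T)$ of fixed size. The second holds even if $A$ is known in advance. Under pseudomonotonicity on the whole space, polylogarithmically many values suffice.

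Keywords: Variational inequality, nonexpansive mapping, pseudomonotonicity, oracle complexity, lower bound.

## 1. Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a mapping $A:\mathbb R^m\to\mathbb R^m$, the variational inequality of $A$ on $C$ asks for $x^*\in C$ with

$$\langle Ax^*,z-x^*\rangle\ge0\quad\forall z\in C.\tag{1}$$

Korpelevich's extragradient algorithm [1] for this problem is

$$y^k=P_C(x^k-\lambda Ax^k),\qquad x^{k+1}=P_C(x^k-\lambda Ay^k).\tag{2}$$

It converges if (1) is solvable, $A$ is $L$-Lipschitz continuous and pseudomonotone on $C$, and $0<\lambda<1/L$. The behavior of $A$ outside $C$ plays no role.

Projections are not always available. In Iiduka's power control model [2], $C$ is given as the fixed point set of a nonexpansive mapping $T$. For this setting, Dinh and Linh [3] proposed the iteration

$$y^{k+1}=x^k-\lambda_kAx^k,\quad z^{k+1}=x^k-\lambda_kAy^{k+1},\quad x^{k+1}=\tfrac12(z^{k+1}+Tz^{k+1}).\tag{3}$$

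They assume that $A$ is Lipschitz continuous and pseudomonotone on all of $\mathbb R^m$. By their Theorem 3.5, if $\lambda_k\to0$, the iterates are bounded and $\|x^{k+1}-x^k\|=o(\lambda_k)$, then every cluster point is a solution. The proof estimates the two quantities in

$$\|x-Tx\|\le\varepsilon,\qquad \mathrm{gap}(x):=\sup_{z\in\mathrm{Fix}(T)}\langle Ax,x-z\rangle\le\varepsilon,\tag{4}$$

the second for one $z$ at a time. We call a point satisfying (4) an *$\varepsilon$-solution*.

That proof never uses pseudomonotonicity. One may therefore hope that some method of low cost works, as (2) does, with pseudomonotonicity on the feasible set alone. We show that this fails, and we find the exponents of the cost. The main result is the last row of Table 1. In particular, no bound polynomial in $m$ and $1/\varepsilon$ is possible.

Table 1. Evaluations used by deterministic methods to find an $\varepsilon$-solution, for fixed $m\ge4$ and under Assumption 3.1. Here $\ell=\ln(1/\varepsilon)$.

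| Access to the feasible set | $A$ pseudomonotone on | Values of $A$ | Projections or values of $T$ |
|---|---|---|---|
| projection | $\mathrm{Fix}(T)$ | $O(\ell)$ | $O(\ell)$ |
| $T$ | $\mathbb R^m$ | $O(\ell)$ | $O(\ell^3)$ |
| $T$ | $\mathrm{Fix}(T)$ | $\Theta(\varepsilon^{-(m-2)})$ | $\Omega(\varepsilon^{-(m-3)/2})$ and $O(\varepsilon^{-(m-3)/2}\ell)$ |

The closest earlier lower bounds concern Brouwer fixed points. They are due to Hirsch, Papadimitriou and Vavasis [4], Chen and Deng [5], and Chen and Teng [6], and we use the last of these. A recent exponential bound for min-max problems is given in [7]. In these works the feasible set is known, and the difficulty lies in an unknown mapping that is not monotone on it. Polynomial lower bounds for a class of methods for monotone problems with functional constraints appear in [8].

Our examples differ from these. In the first, $A$ is strongly monotone around the feasible set. In the second, $A$ is known, so the difficulty must be stored in a convex set. A convex surface supplies only a gradient field. The main new step, Lemma 4.4, encodes an arbitrary discrete Brouwer problem as a known field plus an unknown gradient, with no loss of dimension and only a constant loss of resolution.

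Several ideas are borrowed. Centroid cuts are classical [9]. Combining cuts with extragradient steps, which gives the first row of Table 1, is due to Anagnostides, Farina, Sandholm and Zhang [10]. Bisection guided by boundary information follows [5], and the mesh size $\sqrt\varepsilon$ comes from Dudley's approximation of convex bodies [11]. The fast rotations in Lemma 4.4 are inspired by Nash [12]. It is also known that distance to a fixed point, and absolute accuracy in bilevel problems, cannot in general be guaranteed in a bounded number of steps [13, 14]. Lemma 4.1 is a form of this phenomenon.

Section 2 collects the tools. Section 3 gives two algorithms and their costs, and Section 4 constructs the examples that prove the lower bounds.

## 2. Preliminaries

We write $B$ for the closed unit ball and $P_K$ for the projection onto $K$. Constants, including those in $O$ and $\Omega$, depend only on the dimension, and $\varepsilon$ is sufficiently small. For upper bounds it suffices to find an $O(\varepsilon)$-solution. We refer to [15] for existence theorems and the Brouwer degree.

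A mapping $A$ is *pseudomonotone on $K$* if, for $x,y\in K$, the inequality $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$.

For a nonexpansive mapping $T$, put $U=I-T$. Then

$$\langle Ux-Uy,x-y\rangle\ge\tfrac12\|Ux-Uy\|^2.\tag{5}$$

In particular, $\langle Ux,z-x\rangle\le0$ for every $z\in\mathrm{Fix}(T)$. If $x$ is a convex combination of points $x_i$ from a set of diameter at most 2, then averaging (5) over the pairs $(x,x_i)$ gives

$$\max_i\|Ux_i\|\le\eta\ \Longrightarrow\ \|Ux\|\le\eta+2\sqrt\eta.\tag{6}$$

To *cut* a convex body at $x$ with a vector $g$ means to intersect it with $\{z:\langle g,z-x\rangle\le0\}$. By Grünbaum's theorem [16], a cut at the centroid with $g\ne0$ leaves at most the fraction $1-1/e$ of the volume.

**Lemma 2.1.** *Let $P$ be a known nonempty compact convex set of diameter at most 2. Let $M$ be continuous on $P$, with $\langle Mx-My,x-y\rangle\ge\|x-y\|^2$ and $\|Mx\|\le\Lambda$ there, where $\Lambda\ge1$ is known. Let $y^*$ solve the variational inequality of $M$ on $P$. For $0<\xi<1$, a point $y\in P$ with $\|y-y^*\|\le\xi$ can be found from $O(\ln(2\Lambda/\xi))$ values of $M$.*

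*Proof.* Work in the affine hull of $P$, with the component of $M$ parallel to it. Put $\theta=\xi^2/(8\Lambda)$. Starting from $P$, cut at the successive centroids $x_i$ with $Mx_i$ until the volume is less than $\theta^{\dim P}\mathrm{vol}(P)$. If some $Mx_i$ vanishes, return $x_i$. Otherwise return any $y\in P$ with

$$\langle Mx_i,x_i-y\rangle\ge\|x_i-y\|^2\quad\forall i.$$

Such a point exists, since $y^*$ is one. If $\|y-y^*\|>\xi$, the midpoint $\bar y$ of $y$ and $y^*$ satisfies $\langle Mx_i,x_i-\bar y\rangle\ge\xi^2/4$ for all $i$. Then $\bar y+\theta(P-\bar y)$ survives every cut, which contradicts the volume bound. ∎

Let $\Gamma_n=\{1,\dots,n\}^k$. A *discrete Brouwer function* is a map $f:\Gamma_n\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $v+f(v)\in\Gamma_n$ for all $v$, and $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such function has a zero [5].

**Theorem 2.2** (Chen and Teng [6]). *Fix $k\ge2$. A randomized algorithm that finds a zero of every discrete Brouwer function on $\Gamma_n$ with probability at least $2/3$ needs $\Omega(n^{k-1})$ function values in the worst case.*

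## 3. Main Results: Upper Bounds

**Assumption 3.1.** We study (1) with $C=\mathrm{Fix}(T)$ under the following conditions:

(B1) $T:\mathbb R^m\to\mathbb R^m$ is nonexpansive and $\emptyset\ne\mathrm{Fix}(T)\subset B$;

(B2) $A$ is 1-Lipschitz continuous on $\mathbb R^m$ and $\|A0\|\le1$;

(B3) $A$ is pseudomonotone on $\mathrm{Fix}(T)$.

A *method* evaluates $A$ and $T$ exactly at adaptively chosen points and returns one point. The numbers of evaluations are bounded by finite *budgets* $N_A$ and $N_T$, which depend only on $m$ and $\varepsilon$. All other calculations are free.

### 3.1. First algorithm

This algorithm calls a procedure $\pi$ that supplies approximate projections lying in $B$. By (B2), all requests to $\pi$ lie in $2B$.

**Algorithm 1.**

**Step 0.** Put $Q=2B$.

**Step 1.** With $c$ the centroid of $Q$, compute
$$x=\pi(c),\qquad y=\pi(x-\tfrac12Ax),\qquad z=\pi(x-\tfrac12Ay).$$

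**Step 2.** If $\|x-y\|\le\varepsilon$, return $y$. Otherwise cut $Q$ at $c$ with $c-z$ and go to Step 1.

**Lemma 3.2.** *Under* (B1) *and* (B2), *there is a number $N=O(\ell)$, independent of the instance, with the following property. Let $K$ be compact and convex, with $\mathrm{Fix}(T)\subset K\subset B$, and let $A$ be pseudomonotone on $K$. Suppose that $\|\pi(p)-P_Kp\|\le\varepsilon^3$ for all requests in the first $N$ iterations. Then Algorithm 1 stops within $N$ iterations, and $\mathrm{gap}(y)\le O(\varepsilon)$.*

*Proof.* Let $x^*$ solve the variational inequality of $A$ on $K$. Let $\bar x,\bar y,\bar z$ be obtained from $c$ with exact projections. They are within $O(\varepsilon^3)$ of $x,y,z$. The extragradient inequality [15, Section 12.1], with step $1/2$ and Lipschitz constant 1, gives

$$\|\bar z-x^*\|^2\le\|\bar x-x^*\|^2-\tfrac34\|\bar x-\bar y\|^2\le\|c-x^*\|^2-\tfrac34\|\bar x-\bar y\|^2.$$

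If the algorithm does not stop, then $\|z-x^*\|^2\le\|c-x^*\|^2-\varepsilon^2/2$, and hence $\langle z-c,x^*-c\rangle\ge\varepsilon^2/4$. Thus $z\ne c$. Since $\|z-c\|\le3$, the ball of radius $\varepsilon^2/12$ about $x^*$ survives the cut. Only $O(\ell)$ such cuts are possible.

At termination, for $t\in K$ we have $\langle A\bar x,\bar y-t\rangle\le2\langle\bar x-\bar y,\bar y-t\rangle\le O(\varepsilon)$. The gap bound follows from (B2). ∎

Taking $\pi=P_{\mathrm{Fix}(T)}$ gives the first row of Table 1. For the second row, we use a set $K$ that is defined only after the run.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $A$ is pseudomonotone on $\mathbb R^m$. Then an $\varepsilon$-solution can be found deterministically from $O(\ell)$ values of $A$ and $O(\ell^3)$ values of $T$.*

*Proof.* Run at most $N$ iterations of Algorithm 1, with requests $p_1,p_2,\dots$. Put $\zeta=\varepsilon^6/15$, $\mu_j=\zeta^{-(3N+1-j)}$ and $D_1=B$. Let $y_j^*$ solve the variational inequality of $y\mapsto y-p_j+\mu_jUy$ on $D_j$. By Lemma 2.1, $O(\ell^2)$ values of $T$ give a point $y_j\in D_j$ within $\zeta$ of $y_j^*$. Answer the request with $y_j$, and put

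$$D_{j+1}=D_j\cap\{z:\langle p_j-y_j,z-y_j\rangle\le15\zeta\}.$$

We show by induction that $D_{j+1}$ contains $\mathrm{Fix}(T)$ and all $y_i,y_i^*$ with $i\le j$. For $z\in D_j$, the definition of $y_j^*$ and (5) give

$$\langle p_j-y_j^*,z-y_j^*\rangle\le\mu_j\langle Uy_j^*,z-y_j^*\rangle\le\mu_j\langle Uz,z-y_j^*\rangle.\tag{7}$$

The right side vanishes for $z\in\mathrm{Fix}(T)$ and for $z=y_j^*$. For $z=y_i^*$ with $i<j$, test the inequality defining $y_i^*$ at $y_j^*\in D_i$. This bounds the right side by

$$\frac{\mu_j}{\mu_i}\langle p_i-y_i^*,y_i^*-y_j^*\rangle\le6\zeta.$$

Replacing $y_j^*$ by $y_j$, and possibly $y_i^*$ by $y_i$, changes the left side of (7) by at most $8\zeta$. This completes the induction.

Let $K$ be the convex hull of $\mathrm{Fix}(T)$ and all the answers. It lies in every $D_j$. Taking $z=P_Kp_j$ in the definition of $D_{j+1}$, and using $y_j\in K$, we obtain $\|y_j-P_Kp_j\|^2\le15\zeta=\varepsilon^6$. So Lemma 3.2 applies.

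Finally, (5) and the first inequality in (7), with $z\in\mathrm{Fix}(T)$, give $\mu_j\|Uy_j^*\|^2\le12$. Hence every answer has residual $O(\varepsilon^3)$. ∎

### 3.2. Second algorithm

Under Assumption 3.1 alone, we either certify that $\mathrm{Fix}(T)$ is thick enough to project onto, or confine it near a hyperplane. We first describe the map used in the latter case.

Let $H$ be a hyperplane that meets $B$, and put $d=m-1$. Use orthonormal coordinates on $H$ with origin $P_H0$. Let $B_H$ be the unit ball of $H$, and let $\Sigma$ be the boundary of $[-5,5]^d$. For $p\in\Sigma$, let $Jp$ solve the variational inequality of

$$x\mapsto x-p+\varepsilon^{-4}Ux$$

on $B_H$. Adding the inequalities for $Jp$ and $Jp'$ shows that $J$ is nonexpansive.

Take the standard triangulation of a uniform grid on $\Sigma$ whose step is of order $\sqrt\varepsilon$. At each vertex $v$, let $X(v)\in B_H$ be the approximation of $Jv$ with error at most $\varepsilon^2$ given by Lemma 2.1. It costs $O(\ell)$ values of $T$. Extend $X$ affinely to each simplex, so that $X$ is $O(1)$-Lipschitz continuous, and let $X_0$ be its value at one fixed vertex.

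Let $\hat A$ be the piecewise affine interpolant, on a grid of step $\varepsilon$ in $H$, of the component of $A$ parallel to $H$. Its error is $O(\varepsilon)$, and $\|\hat A\|\le3$ on $B_H$. Grid values of $X$ and $\hat A$ are computed only when needed.

For $p\in\Sigma$ and $0\le s\le3$, put $x(sp)=X_0+\min\{s,1\}(X(p)-X_0)$ and

$$\Psi(sp)=\begin{cases}\hat A(x(sp))+\max\{s-1,0\}\,(p-X(p)),&0\le s\le2,\\ (3-s)\Psi(2p)+(s-2)p,&2\le s\le3.\end{cases}\tag{8}$$

This defines a continuous map on $[-15,15]^d$. It has degree one, because $\Psi(3p)=p$.

**Algorithm 2.**

**Step 0.** Put $w=\varepsilon^3$ and $Q=B$.

**Step 1.** If $Q$ has width at most $w$ in some direction, choose a hyperplane $H$ meeting $Q$ with $Q\subset H+wB$, and go to Step 3. Otherwise evaluate $T$ at the centroid $c$ of $Q$ and at $c+\frac{w}{10m}e_i$, $1\le i\le m$. If all these points are fixed, go to Step 2. If one of them, $x$, is not fixed, cut $Q$ at $x$ with $Ux$ and repeat Step 1.

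**Step 2.** Run Algorithm 1 with the procedure $\pi$ of Claim 2 below, and return its output.

**Step 3.** Find a zero $sp$ of $\Psi$ by the bisection in Claim 4 below, and return $x(sp)$.

**Theorem 3.4.** *Under Assumption 3.1 with $m\ge4$, Algorithm 2 finds an $O(\varepsilon)$-solution with*

$$N_A=O(\varepsilon^{-(m-2)}),\qquad N_T=O(\varepsilon^{-(m-3)/2}\ell).$$

*For $m=3$, the same holds with one more factor $\ell$ in each bound.*

*Proof.* The argument consists of four claims.

**Claim 1:** Step 1 uses $O(\ell)$ values of $T$ and keeps $\mathrm{Fix}(T)\subset Q$.

The inclusion follows from (5). Suppose that all widths of $Q$ exceed $w$. Taking cones over a hyperplane section shows that the section has area at most $m\,\mathrm{vol}(Q)/w$. Moving a cut by $w/(10m)$ therefore changes the retained volume by at most $\mathrm{vol}(Q)/10$. So each cut retains less than $3/4$ of the volume. A convex body whose widths all exceed $w$ has volume $\Omega(w^m)$, and the claim follows.

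**Claim 2:** Step 2 finds an $O(\varepsilon)$-solution from $O(\ell)$ values of $A$ and $O(\ell^2)$ values of $T$.

Here $\mathrm{Fix}(T)$ contains a simplex of volume $V_0=(w/(10m))^m/m!$. Given $p\in2B$, put $z^*=P_{\mathrm{Fix}(T)}p$ and $\theta=\varepsilon^6/12$. Starting from $B$, cut at the centroid $x$ with $Ux$ if $Ux\ne0$, and with $x-p$ otherwise. If both vectors vanish, return $p$. Stop when the volume is below $\theta^mV_0$, which takes $O(\ell)$ cuts.

Some point $z$ of $z^*+\theta(\mathrm{Fix}(T)-z^*)$ has then been removed. This must have happened at a centroid $x\in\mathrm{Fix}(T)$, and then

$$\|x-p\|\le\|z-p\|\le\|z^*-p\|+2\theta.$$

Among the centroids that lie in $\mathrm{Fix}(T)$, let $\pi(p)$ be the nearest to $p$. We obtain

$$\|\pi(p)-z^*\|^2\le\|\pi(p)-p\|^2-\|z^*-p\|^2\le12\theta=\varepsilon^6.$$

Now apply Lemma 3.2 with $K=\mathrm{Fix}(T)$.

**Claim 3:** If $\Psi(sp)=0$, then $x(sp)$ is an $O(\varepsilon)$-solution.

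Let $\bar z\in\mathrm{Fix}(T)$ and $z=P_H\bar z$. Then $z\in B_H$ and $\|z-\bar z\|\le w$. For a vertex $v$, the definition of $J$ and (5) give

$$\langle v-Jv,z-Jv\rangle\le\varepsilon^{-4}\left(w\|UJv\|-\tfrac12\|UJv\|^2\right)\le\tfrac12\varepsilon^2.$$

The left side is bounded below by a constant, so $\|UJv\|=O(\varepsilon^2)$. Hence $\|UX(v)\|=O(\varepsilon^2)$, and (6) gives $\|Ux(sp)\|=O(\varepsilon)$.

Write $p=\sum t_iv_i$ in its simplex. Put $X_i=X(v_i)$, $n_i=v_i-X_i$ and $\bar n=p-X(p)$. Then

$$\langle\bar n,z-X(p)\rangle=\sum t_i\langle n_i,z-X_i\rangle+\sum t_i\langle n_i-\bar n,X_i-X(p)\rangle\le O(\varepsilon),\tag{9}$$

because both factors in each term of the last sum have norm $O(\sqrt\varepsilon)$.

Since $\|p\|\ge5$, we have $\langle\Psi(2p),p\rangle\ge\|p\|(\|p\|-4)>0$. Thus $s<2$. If $s\le1$, then $\hat A(x(sp))=0$. Otherwise $x(sp)=X(p)$ and $\hat A(X(p))=-(s-1)\bar n$. By (9), in both cases $x=x(sp)$ satisfies

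$$\langle Ax,x-\bar z\rangle=\langle\hat Ax,x-z\rangle+O(\varepsilon)\le O(\varepsilon).$$

**Claim 4:** A zero of $\Psi$ can be found within the stated budgets.

For a $(d-1)$-dimensional cube $D\subset\Sigma$ of side $\delta\ge\varepsilon/2$, consider the pyramid $\{sp:p\in D,\ 0\le s\le3\}$. On its base, $\Psi$ is known. On the rest of its boundary, $\Psi$ is determined by

$$O\big((1+\delta/\sqrt\varepsilon)^{d-2}\big)\ \text{vertex values of }X,\qquad O\big(\varepsilon^{-1}(\delta/\varepsilon)^{d-2}\big)\ \text{values of }A.\tag{10}$$

Indeed, the first number bounds the number of simplices meeting the relative boundary $\partial D$. The second bounds the number of $\varepsilon$-balls needed to cover the Lipschitz image $\{x(sp):p\in\partial D,\ 0\le s\le1\}$. These values either reveal a zero on the boundary of the pyramid or determine the degree of $\Psi$ on it.

Start with the $2d$ facets of $\Sigma$. Unless a zero is revealed, additivity of the degree gives a pyramid of nonzero degree. Divide its cube into $2^{d-1}$ equal cubes and repeat until $\delta\le\varepsilon$. The last pyramid contains a zero, and $\Psi$ is determined on all of it by $O(1)$ vertex values of $X$ and $O(1/\varepsilon)$ values of $A$.

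For $d\ge3$, summing (10) over $\delta=10,5,5/2,\dots$ gives $O(\varepsilon^{-(d-2)/2})$ values of $X$ and $O(\varepsilon^{-(d-1)})$ values of $A$. For $d=2$, each sum has an extra factor $\ell$. Each value of $X$ costs $O(\ell)$ values of $T$, and $d=m-1$. ∎

## 4. Main Results: Lower Bound Examples

We give two examples, one for each budget. Both use the last coordinate to hide the position of $\mathrm{Fix}(T)$.

Let $K\subset\frac34B\subset\mathbb R^{m-1}$ be compact and convex, and let $E\subset K$ be nonempty, closed and convex. Given a budget $N_T$, put $w=2^{-N_T}\varepsilon/144$. For $b\in[0,\varepsilon]$ and $(x,s)\in\mathbb R^{m-1}\times\mathbb R$, define

$$q(x,s)=\max\{|s-b|,\ w\,\mathrm{dist}(x,E)\},\qquad T_E(x,s)=\mathrm{prox}_{wq}(P_Kx,s),$$

where $\mathrm{prox}_{wq}=(I+w\,\partial q)^{-1}$. In the *blind run* of a method, each request for $T(x,s)$ is answered by

$$\big(P_Kx,\ s-w\,\mathrm{sgn}(s-b)\big),\qquad\mathrm{sgn}(0):=1.\tag{11}$$

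This run does not depend on $E$. We abort it if the method exceeds a budget or is undefined on the answers.

**Lemma 4.1.** *The mapping $T_E$ is nonexpansive, $\mathrm{Fix}(T_E)=E\times\{b\}\subset B$, and*

$$\|(x,s)-T_E(x,s)\|\ge\mathrm{dist}(x,K)-w.$$

*Fix $A$, $K$ and a method, and draw $b$ uniformly from $[0,\varepsilon]$. With probability at least $23/24$, the blind run coincides with the run on $(A,T_E)$ for all $E$ simultaneously.*

*Proof.* The function $q$ is convex and 1-Lipschitz continuous, and its set of minimizers is $E\times\{b\}$. Both factors of $T_E$ are firmly nonexpansive and fix this set pointwise. Each therefore brings any point that it moves strictly closer to this set. So a fixed point of $T_E$ is fixed by both factors, and minimizes $q$. The residual bound holds because $\mathrm{prox}_{wq}$ moves points by at most $w$.

If $|s-b|>3w$, then $q$ has gradient $(0,\mathrm{sgn}(s-b))$ at the point (11), since $\mathrm{dist}(P_Kx,E)<2$. Thus (11) equals $T_E(x,s)$.

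Fix the random choices of the method. Each request of the blind run is determined by the previous signs, so fewer than $2^{N_T}$ values of $s$ can occur as $b$ varies. The probability that $b$ is within $3w$ of one of them is at most $2^{N_T}\cdot6w/\varepsilon=1/24$. ∎

Next we smooth a discrete Brouwer function $f$ on $\Gamma_n\subset\mathbb R^k$. Call $y\in\mathbb R^k$ *marked* if $\|y-v\|_\infty<1$ for some zero $v$ of $f$.

Fix a smooth function $\beta:\mathbb R^k\to[0,1]$ equal to 1 on $B$ and to 0 outside $2B$. Fix also a smooth, positive, nondecreasing function $\chi$ on $[0,\infty)$ that is constant near 0 and satisfies $\chi(t)\ge t$, with equality for $t\ge1/k$. For a vector $\theta$, put $\nu(\theta)=\theta/\chi(\|\theta\|)$.

**Lemma 4.2.** *There are a number $\rho=\Theta(n)$, independent of $f$, and a smooth map $G:\mathbb R^k\to B$ such that:*

(i) *the first and second derivatives of $G$ are $O(1)$;*

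(ii) *$\|G(y)\|=1$ at every unmarked point;*

(iii) *$G(y)=y/\|y\|$ for $\|y\|\ge\rho$;*

(iv) *$G(y)$ is determined by the values $f(v)$ with $\|y-v\|_\infty<1$.*

*Proof.* Put $\bar f=-f$ on $\Gamma_n$, and $\bar f(v)=v-P_{[1,n]^k}v$ on the rest of $\mathbb Z^k$. If $\|v-v'\|_\infty\le1$, then $\bar f(v)-\bar f(v')=O(1)$ and $\bar f_i(v)\bar f_i(v')\ge0$ for every $i$. Inside $\Gamma_n$, the sign condition follows from the definition of $f$. If $v\notin\Gamma_n$ and $\bar f_i(v)>0$, then $v_i'\ge n$, which forces $\bar f_i(v')\ge0$. The negative case is symmetric.

Take a smooth partition of unity $\{\psi(y-v)\}_{v\in\mathbb Z^k}$ with $\psi\ge0$ supported in $(-1,1)^k$, and put $G_0(y)=\sum_v\psi(y-v)\bar f(v)$. Its first two derivatives are $O(1)$. No cancellation occurs in any coordinate, so $\|G_0(y)\|_1\ge1$ at unmarked points. Moreover, $\|G_0(y)-y\|\le c_0n$ for a constant $c_0\ge1$. Put $\rho=4c_0n$ and

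$$G(y)=\nu\big(y+\beta(2y/\rho)(G_0(y)-y)\big).$$

The argument of $\nu$ has bounded first and second derivatives. It equals $G_0(y)$ for $\|y\|\le\rho/2$, has norm at least 1 for $\|y\|\ge\rho/2$, and equals $y$ for $\|y\|\ge\rho$. All four properties follow. ∎

**Example 1.** Let $k=m-1$ and $h=1/(16\rho)$. Choose a constant $\kappa\in(0,1]$ such that $\kappa G$ is 1-Lipschitz continuous for all $f$. For $(u,s)\in\mathbb R^k\times\mathbb R$, put

$$\gamma(t)=\max\{\kappa h,\ \min\{t,\ 2t-\tfrac18\}\},\qquad F(u)=\gamma(\|u\|)\,G(u/h),\qquad A(u,s)=\tfrac12(F(u),s).$$

Take $K=\frac34B$ and $T=T_E$, where $E$ is the ball of radius $1/4$ about $\frac\tau2e_1$ and $\tau\in\{-1,1\}$.

For $\|u\|\le1/16$ we have $F(u)=\kappa hG(u/h)$. Elsewhere $F$ is radial, with $0\le\gamma'\le2$ and $\gamma(t)\le t$. So $F$ is 2-Lipschitz continuous. Also $F(u)=u$ for $\|u\|\ge1/8$. Hence Assumption 3.1 holds, and $A=I/2$ within distance $1/8$ of $\mathrm{Fix}(T)$.

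**Theorem 4.3.** *Let $m\ge3$. Consider the instances of Assumption 3.1 in which $\mathrm{Fix}(T)$ is an $(m-1)$-dimensional disc of radius $1/4$ and $Ax=x/2$ within distance $1/8$ of this disc. If a randomized method returns an $\varepsilon$-solution of each of them with probability at least $2/3$, then*

$$N_A=\Omega(\varepsilon^{-(m-2)}),$$

*however large its finite budget $N_T$ is.*

*Proof.* Use Example 1. Suppose that $u/h$ is unmarked. Then $\theta=G(u/h)$ is a unit vector, and $\langle\theta,u\rangle\ge-1/16$ by Lemma 4.2(iii). For at least one sign $\tau$ we have $\tau\langle\theta,e_1\rangle\le0$. Testing the gap at $(\frac\tau2e_1-\frac14\theta,\ b)\in\mathrm{Fix}(T)$ gives, for this sign,

$$\mathrm{gap}(u,s)\ge\tfrac3{32}\kappa h+\tfrac12s(s-b)\ge\tfrac3{32}\kappa h-\tfrac18\varepsilon^2.$$

This exceeds $\varepsilon$ if $n=\lfloor c/\varepsilon\rfloor$ with a sufficiently small constant $c>0$.

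Fix $f$, and draw $b$ and $\tau$ independently and uniformly. Let $\alpha$ be the probability that the blind run returns a point $(u,s)$ with $u/h$ marked. The blind run is independent of $\tau$, so Lemma 4.1 gives

$$\tfrac23\le\tfrac1{24}+\alpha+\tfrac12(1-\alpha).$$

Hence $\alpha\ge1/4$. By Lemma 4.2(iv), we can simulate the blind run and inspect the grid points around its output with at most $2^k(N_A+1)$ values of $f$. Four independent repetitions find a zero with probability at least $1-(3/4)^4>2/3$. Theorem 2.2 now gives $N_A=\Omega(n^{m-2})$. ∎

For the second example, the dependence on $f$ must be moved into a scalar function.

**Lemma 4.4.** *Let $k\ge2$. There are constants $c_1>0$ and $c_2\ge1$, a smooth field $a:\mathbb R^k\to\mathbb R^k$ depending on $n$ but not on $f$, and a smooth function $\varphi:\mathbb R^k\to\mathbb R$ such that:*

(i) *$a$, $Da$, $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ are bounded in norm by $c_2$;*

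(ii) *$\|a(y)+\nabla\varphi(y)\|\ge c_1$ at every unmarked point;*

(iii) *$\varphi(y)=0$ and $\langle a(y),y\rangle\ge\|y\|$ for $\|y\|\ge4\rho$;*

(iv) *$\varphi(y)$ is determined by the values $f(v)$ with $\|y-v\|_\infty<1$.*

*Proof.* We begin in the plane. For $t\in\mathbb R$ and $\theta\in\mathbb R^2$, put

$$r(t)=5-\tfrac18\sin2t,\qquad\sigma(t)=\tfrac12\cos t,\qquad g(t)=r\sigma+(2\sigma^2-1)\sin t,$$

$$\Phi(t,\theta)=\theta_1\big(r(t)+\theta_2\sin t\big).$$

Let $R_s$ be the clockwise rotation by the angle $s$, so that $\partial_sR_s\theta|_{s=0}=(\theta_2,-\theta_1)$. Define

$$\Pi_t(\theta)=\Big(\partial_t\Phi(t,\theta),\ \ \partial_s\Phi(t,R_s\theta)|_{s=0}-g(t)\Big).\tag{12}$$

Its components are $\theta_1(r'+\theta_2\cos t)$ and $r\theta_2+(\theta_2^2-\theta_1^2)\sin t-g$. On the unit circle this becomes

$$\Pi_t(\theta)=\Big(\theta_1\big[\tfrac14+(\theta_2-\sigma)\cos t\big],\ \ (\theta_2-\sigma)\big[r+2(\theta_2+\sigma)\sin t\big]\Big).\tag{13}$$

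**Claim 1:** There is $c_3>0$ such that, for all $t$ and all unit vectors $\theta$, the segment from $\theta$ to $\Pi_t(\theta)$ has distance at least $c_3$ from the origin.

By periodicity and compactness, it suffices to exclude $\Pi_t(\theta)=-\lambda\theta$ with $\lambda\ge0$. The second bracket in (13) is at least $5-\frac18-3>1$. If $\theta_1=0$, the second component therefore has the strict sign of $\theta_2$, which is impossible. If $\theta_1\ne0$, the first component gives $\lambda\le|\theta_2-\sigma|-\frac14$, while the second gives $|\theta_2-\sigma|\le\lambda$. This is again impossible, and Claim 1 follows.

Put $\beta_1(y)=\beta(y/\rho)$ and $\beta_2(y)=\beta(y/(2\rho))$. Let $\omega\ge1$ be a constant to be chosen. If $k$ is even, put $\tilde G=G$ and $\varphi_0=0$. If $k$ is odd, change only the last two coordinates of $G$, by setting

$$(\tilde G_{k-1},\tilde G_k)=R_{\omega\beta_2y_k}(G_{k-1},G_k),\qquad\varphi_0=\omega^{-1}\tilde G_{k-1}.$$

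For $1\le j\le\lfloor k/2\rfloor$, define

$$W^j=R_{\omega^2\beta_2y_{2j}}\,\nu(\tilde G_{2j-1},\tilde G_{2j}),\qquad(V_{2j-1},V_{2j})=(1-\beta_2)W^j+\beta_2\,\Pi_{\omega^2y_{2j-1}}(W^j).$$

For odd $k$, complete the field $V$ by $V_k=\tilde G_k$. Finally, put

$$\varphi=\beta_2\Big(\varphi_0+\omega^{-2}\sum_j\Phi(\omega^2y_{2j-1},W^j)\Big).$$

At an unmarked point, $\|\tilde G\|=1$. Hence either some pair $(\tilde G_{2j-1},\tilde G_{2j})$ has norm at least $1/k$, in which case $\|W^j\|=1$, or $k$ is odd and $|\tilde G_k|\ge1/k$. By Claim 1,

$$\|V\|\ge\min\{c_3,1/k\}=:2c_1\quad\text{at every unmarked point.}\tag{14}$$

This bound does not depend on $\omega$.

**Claim 2:** There is a field $a$, independent of $f$, with $a+\nabla\varphi=V+O(1/\omega)$ on $\mathbb R^k$.

Let $a^0$ have the components $a^0_{2j}(y)=-g(\omega^2y_{2j-1})$, with all other components zero. Consider the region $\|y\|\le2\rho$, where $\beta_2=1$. For odd $k$, we have $\nabla\varphi_0=\tilde G_ke_k+O(1/\omega)$ there.

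In the $j$th summand of $\varphi$, differentiation through the two phases $\omega^2y_{2j-1}$ and $\omega^2y_{2j}$ cancels the factor $\omega^{-2}$ and produces exactly the two derivatives in (12). Differentiation through $\tilde G$ contributes $O(1/\omega)$, because $D\tilde G=O(\omega)$. Therefore

$$a^0+\nabla\varphi=V+O(1/\omega)\quad\text{for }\|y\|\le2\rho.$$

For $\|y\|>\rho$, neither $V$ nor $\varphi$ depends on $f$. Thus the field

$$a=\beta_1a^0+(1-\beta_1)(V-\nabla\varphi)$$

proves Claim 2.

Fix $\omega$ so large that the error in Claim 2 is at most $c_1$. Then (14) gives (ii). The functions $\beta_2y_i$ have first and second derivatives bounded independently of $n$, so Lemma 4.2(i) gives (i). Property (iv) is inherited from $G$.

For $\|y\|\ge4\rho$, we have $\varphi=0$ and $a=V$. Here $V$ is obtained from $y/\|y\|$ by applying $\nu$ to each coordinate pair. On the unit disc, $\nu$ multiplies each vector by a factor of at least 1, and (iii) follows. ∎

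**Example 2.** Let $k=m-2$, $h=1/(32\rho)$ and $\kappa=1/(2c_2)$. For $x=(u,t)\in\mathbb R^k\times\mathbb R$, put

$$S(u)=\tfrac12\|u\|^2+\kappa h^2\varphi(u/h),\qquad K=\{(u,t):S(u)\le t\le\tfrac1{32}\},$$

$$A'x=\tfrac12\big(-u+\kappa h\,a(u/h),\ 1\big),\qquad A(x,s)=(A'x,0).$$

We have $\frac12I\preceq\nabla^2S\preceq\frac32I$, and $S(u)=\frac12\|u\|^2$ for $\|u\|\ge1/8$. Thus $K$ is a convex body in $\frac34B$ whose $u$-coordinates fill the ball $\|u\|\le1/4$. Take $T=T_E$, where $E$ is any singleton in $K$. Assumption 3.1 holds, and $A$ depends on neither $f$ nor $E$.

**Theorem 4.5.** *Let $m\ge4$. Every deterministic method that returns an $\varepsilon$-solution of all instances of Assumption 3.1 has*

$$N_T=\Omega(\varepsilon^{-(m-3)/2}),$$

*even if it is given the whole mapping $A$ in advance.*

*Proof.* Use Example 2, and put $\Delta(x)=\max_{z\in K}\langle A'x,x-z\rangle$.

**Claim 1:** If $x=(u,t)\in K$ and $u/h$ is unmarked, then $\Delta(x)\ge\kappa^2c_1^2h^2/8$.

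Put $v=\frac12\kappa h\,(a+\nabla\varphi)(u/h)$, so that $\frac12\kappa c_1h\le\|v\|\le\frac12h$. We first check that $\|u-v\|\le1/4$. This is clear if $\|u\|\le1/8$. Otherwise Lemma 4.4(iii) gives, for small $h$,

$$\|u-v\|^2\le\|u\|^2-\kappa h/8+h^2/4\le\|u\|^2.$$

Hence $z=(u-v,S(u-v))\in K$. Since $t\ge S(u)$ and $\nabla^2S\preceq2I$,

$$2\langle A'x,x-z\rangle\ge\langle-u+\kappa h\,a(u/h)+\nabla S(u),v\rangle-\|v\|^2=\|v\|^2.$$

This proves Claim 1.

**Claim 2:** Each projection $P_Kp$ can be computed from $O(1)$ values of $f$.

Let $K_0$ be defined like $K$, with $S$ replaced by $S_0(u)=\frac12\|u\|^2$. Write $P_Kp=x=(u,t)$ and $P_{K_0}p=x_0=(u_0,t_0)$. We show that $\|u-u_0\|\le2h$.

The two sets coincide near any point with $\|u\|>1/8$ or $t=1/32$. If either projection is such a point, then $x=x_0$. Otherwise $p-x=\lambda(\nabla S(u),-1)$, where $\lambda\ge0$, and $\lambda=0$ unless $t=S(u)$. Strong convexity and $|S-S_0|\le h^2$ give

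$$\langle p-x,x_0-x\rangle\le\lambda\big(h^2-\tfrac14\|u-u_0\|^2\big).$$

The same estimate, with another nonnegative multiplier, holds for $\langle p-x_0,x-x_0\rangle$. The two left sides add up to $\|x-x_0\|^2$, so $\|u-u_0\|>2h$ is impossible.

Consequently, $x$ is the point nearest to $p$ in $K\cap\{\|u-u_0\|\le2h\}$. The point $u_0$ is known, and by Lemma 4.4(iv) this set is determined by $O(1)$ values of $f$. This proves Claim 2.

Now draw $b$ at random and simulate the blind run. By Claim 2, this needs $O(N_T)$ values of $f$. By Lemma 4.1, with probability at least $23/24$ its output $(x,s)$ is an $\varepsilon$-solution for every singleton $E\subset K$ at once. In that event,

$$\Delta(x)\le\varepsilon,\qquad\mathrm{dist}(x,K)\le2\varepsilon.\tag{15}$$

The function $\Delta$ is $O(1)$-Lipschitz continuous on $B$, so $\Delta(P_Kx)\le O(\varepsilon)$.

Take $n=\lfloor c/\sqrt\varepsilon\rfloor$ with a sufficiently small constant $c>0$. Writing $x=(u,t)$ and $P_Kx=(\bar u,\bar t)$, we conclude from Claim 1 that $\bar u/h$ is marked. Since $2\varepsilon\le h$, a zero of $f$ lies within distance 2 of $u/h$ in the maximum norm. It is found with $O(1)$ further values. Theorem 2.2 gives $N_T=\Omega(n^{m-3})$. ∎

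The same constructions give the exact order of the number of projections when there is no monotonicity at all.

**Corollary 4.6.** *Let $m\ge3$. Consider the instances satisfying* (B1) *and* (B2) *in which $T$ is the projection onto an unknown convex set $K$ and $A$ is given in advance. The optimal worst-case number of projections for an $\varepsilon$-solution is $\Theta(\varepsilon^{-(m-2)/2})$. This holds for deterministic methods and for randomized methods with success probability $2/3$.*

*Proof.* For the upper bound, run Step 3 of Algorithm 2 with $H=\mathbb R^m$, $d=m$ and $X(v)=P_Kv$. Claims 3 and 4 of Theorem 3.4 do not use (B3). The vertex estimates in Claim 3 are now immediate, and each vertex costs one projection.

For the lower bound, use $A'$ and $K$ from Example 2 with $k=m-1$. Every $\varepsilon$-solution satisfies (15), so the proof of Theorem 4.5 applies without Lemma 4.1. ∎

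**Remark 4.7.** Criterion (4) cannot be replaced by distance to the solution. Take $A=I/2$ on the whole space, with the two discs of Example 1. The two solutions are $1/2$ apart. By Lemma 4.1, no method with finite budgets reaches distance less than $1/4$ with probability $2/3$ on all such instances.

## 5. Conclusion

Under Assumption 3.1 in a fixed dimension, an $\varepsilon$-solution needs only polylogarithmically many evaluations if either projections are available or $A$ is pseudomonotone on the whole space, as assumed in [3]. If both are given up, the optimal exponents for deterministic methods with $m\ge4$ are $m-2$ for values of $A$ and $(m-3)/2$ for values of $T$. Strong monotonicity on a fixed neighborhood of the feasible set does not lower the first exponent.

These are worst-case bounds over all nonexpansive mappings, with no error bound assumed. We have not determined whether the logarithm in the bound for $N_T$ is necessary. Theorem 4.5 uses singleton feasible sets and deterministic methods, and its randomized counterpart also remains open.

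## References

[1] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody, vol. 12, pp. 747-756, 1976.

[2] H. Iiduka, Fixed point optimization algorithm and its application to power control in CDMA data networks, Math. Program., vol. 133, pp. 227-242, 2012.

[3] Nguyen Thi Dinh, Dang Hong Linh, Low computational cost algorithms for solving variational inequalities over the fixed point set, JST: Smart Systems and Devices, vol. 32, no. 1, pp. 102-110, 2022.

[4] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity, vol. 5, pp. 379-416, 1989.

[5] X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM, vol. 55, no. 3, article 13, 2008.

[6] X. Chen, S.-H. Teng, Paths beyond local search: A tight bound for randomized fixed-point computation, Proc. 48th IEEE FOCS, pp. 124-134, 2007.

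[7] M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806, 2026.

[8] Y. Yao, L. O. Jolaoso, Y. Shehu, J.-C. Yao, Primal methods for constrained variational inequalities: Optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981, 2026.

[9] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[10] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.

[11] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory, vol. 10, pp. 227-236, 1974.

[12] J. Nash, $C^1$ isometric imbeddings, Ann. of Math., vol. 60, pp. 383-396, 1954.

[13] K. Sikorski, Optimal Solution of Nonlinear Equations, Oxford University Press, 2001.

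[14] H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530, 2024.

[15] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[16] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math., vol. 10, pp. 1257-1261, 1960.
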